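# Exact Minimax Rates for Bayesian Optimization under Heavy-tailed Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an unknown function in a reproducing kernel Hilbert space (RKHS) on $[0,1]^d$ from payoffs that have only a bounded $(1+\alpha)$-th moment, $\alpha\in(0,1]$. We determine the minimax expected regret up to constant factors for the two standard kernels. It is $\Theta\big(T^{\frac{\nu+d\alpha}{\nu(1+\alpha)+d\alpha}}\big)$ for the Matérn kernel of any smoothness $\nu$, and $\Theta\big(T^{\frac1{1+\alpha}}(\ln T/\ln\ln T)^{\frac{d\alpha}{1+\alpha}}\big)$ for the squared exponential (SE) kernel. The first result closes a gap that was polynomial in $T$ for every $\alpha<1$. Under Gaussian noise, the results remove the remaining $\sqrt{\ln T}$ gaps for both kernels. The main tool is a packing bound for weighted polynomials on arbitrary point sets.

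## 1 Introduction

In Bayesian optimization, a learner seeks the maximum of an unknown function through sequential noisy evaluations, using a kernel to describe its smoothness. Most guarantees require sub-Gaussian noise, which is a poor model for payoffs such as network delays or financial returns.

Chowdhury and Gopalan [7] began the study of this problem under a bounded $(1+\alpha)$-th moment. Their algorithm ATA-GP-UCB has regret $\tilde O(\gamma_TT^{1/(1+\alpha)})$, where $\gamma_T$ is the maximum information gain. For the Matérn kernel this need not be sublinear. Tajdini, Scarlett and Jamieson [19] obtained a bound that is always sublinear, but it exceeds the lower bound of [7] by a power of $T$ whenever $\alpha<1$. Even for Gaussian noise, Ma and Scarlett [16] leave a $\sqrt{\ln T}$ gap for the SE kernel and for the Matérn kernel with $\nu\ge2$. We close these gaps.

| Setting | Earlier upper bound | Minimax order (this paper) |
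|---|---|---|
| Matérn, heavy tails | $\tilde O\big(T^{1-\frac{\alpha\nu}{(1+\alpha)\nu+(1+\alpha)d/2}}\big)$ [19] | $T^{1-\frac{\alpha\nu}{(1+\alpha)\nu+\alpha d}}$ |
| SE, heavy tails | $T^{\frac1{1+\alpha}}(\ln T)^{d+O(1)}$ [7] | $T^{\frac1{1+\alpha}}\big(\frac{\ln T}{\ln\ln T}\big)^{\frac{d\alpha}{1+\alpha}}$ |
| Matérn with $\nu\ge2$, Gaussian | $T^{\frac{\nu+d}{2\nu+d}}\sqrt{\ln T}$ [16] | $T^{\frac{\nu+d}{2\nu+d}}$ |
| SE, Gaussian | $\sqrt{T\ln T}\,\big(\frac{\ln T}{\ln\ln T}\big)^{d/2}$ [16] | $\sqrt T\,\big(\frac{\ln T}{\ln\ln T}\big)^{d/2}$ |

Our contributions are the following.

- We show that on any finite subset of the cube, and under any weight, polynomials of degree $N$ can be recovered from $O((N+1)^d)$ values with coefficients of bounded $\ell_1$ norm. A simple elimination algorithm then attains the optimal power of $T$.
- We prove the sharp heavy-tailed lower bound for the SE kernel. This corrects the logarithmic factor stated in [7].
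- We give a second algorithm that loses no logarithmic factor. Its expected regret is $O(D^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}+\varepsilon T)$ whenever the objective is within $\varepsilon$ of a piecewise polynomial class of size $D$.

**Related work.** Truncated means for bandits are due to Bubeck, Cesa-Bianchi and Lugosi [4]. For finitely many arms, MOSS [1] and its heavy-tailed version [20] avoid logarithmic losses. Lu et al. [15] treat heavy-tailed Lipschitz bandits, and Liu, Wang and Singh [14] use local polynomials under sub-Gaussian noise. Phased elimination with experimental designs appears in [5, 13, 19]. The Gaussian lower bounds are due to Scarlett, Bogunovic and Cevher [18] for the Matérn kernel. For the SE kernel they were sharpened by Iwazaki [10] on the sphere and by Ma and Scarlett [16] on the cube, the latter using [11].

Our geometric arguments build on the theory of norming sets. The distance we use is a weighted variant of Dubiner's [9]. The passage from Christoffel function estimates to small norming sets is due to Bos and Vianello [3], and taking powers of polynomials is a classical device [2]. Norming sets of size $O(N^d)$ are known for convex bodies [8] and uniformly perfect subsets of the line [17], among other classes. Our addition is a design that supplies the required estimate on every set.

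## 2 Problem formulation

Let $\mathcal X\subseteq[0,1]^d$ be compact and let $f:\mathcal X\to\mathbb R$ be unknown. In round $t$ the learner picks $x_t\in\mathcal X$ and observes $y_t$. Let $\mathcal F_{t-1}$ be generated by the past and by $x_t$. For every history and every query, we assume
$$\mathbb E[y_t\mid\mathcal F_{t-1}]=f(x_t),\qquad \mathbb E[|y_t|^{1+\alpha}\mid\mathcal F_{t-1}]\le v.\tag{1}$$
This covers both the i.i.d. noise in the upper bounds of [7] and the query-dependent noise in its lower bounds. The regret is $R_T=\sum_{t\le T}g(x_t)$, where $g(x)=f(x^\star)-f(x)$ and $x^\star$ maximizes $f$. Throughout,
$$p=1+\alpha,\qquad q=\frac{1+\alpha}{\alpha}\ge2,\qquad s=2d+2 .$$
The letters $c,C$ denote positive constants that depend only on $d$, $\alpha$ and the kernel, if there is one.

**Regularity assumptions:** We assume $\|f\|_{\mathcal H_k}\le B$, where $k(x,y)=\mathbb E\,e^{\mathrm i\omega^\top(x-y)}$. For the SE kernel, $\omega\sim\mathcal N(0,l^{-2}I)$. For the Matérn kernel, $\omega$ has density proportional to $(2\nu/l^2+\|\omega\|^2)^{-\nu-d/2}$. The learner knows $k,B,\alpha,v$ and $T$.

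Our algorithms use the kernel only through polynomial approximation. Fix a partition of $\mathcal X$ into at most $M$ pieces. Let $V$ be the space of functions that agree on each piece with a polynomial of total degree at most $N$, and put $D=M(N+1)^d$.

**Condition (P).** The set $\mathcal X$ is finite, and $\max_{\mathcal X}|f-h|\le\varepsilon$ for some $h\in V$. Both $V$ and $\varepsilon$ are known.

No bound will depend on $|\mathcal X|$, so a continuous domain can be discretized as finely as we wish. When describing and analyzing algorithms, we divide the payoffs, $f$ and $\varepsilon$ by $v^{1/p}$. Then $v=1$ and $0\le g\le2$. The *truncated mean* of $n$ payoffs is $\frac1n\sum_t y_t\mathbf 1\{|y_t|\le n^{1/p}\}$.

## 3 Warm-up: elimination on norming sets

Spreading $n$ queries over $O(D)$ points estimates each of their values to accuracy about $(D/n)^{1/q}$. We want to extend these estimates to all surviving points while losing only a constant factor, however irregular the surviving set is.

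For a finite $A\subseteq\mathcal X$ and a weight $W:A\to(0,\infty)$, define
$$\|h\|_W=\max_{A}\frac{|h|}{W},\qquad \rho_W(x,y)=\sup_{h\in V,\ \|h\|_W\le1}\left|\frac{h(x)}{W(x)}-\frac{h(y)}{W(y)}\right| .$$
A set is *$\eta$-separated* if its distinct points have $\rho_W$-distance greater than $\eta$.

**Lemma 1 (Stable interpolation).** *There is an integer $K\le CD$ with the following property. For every $A$ and $W$ there are nodes $Z\subseteq A$, a partition $\mathcal Q$ of $A$ into cells, and vectors $c(x)\in\mathbb R^Z$ for $x\in A$, such that:*

*(a) $|Z|\le K$, $|\mathcal Q|\le K$, and $Z$ is $\frac12$-separated.*

*(b) $\|c(x)\|_1\le4$ and $\frac{h(x)}{W(x)}=\sum_{z\in Z}c_z(x)\frac{h(z)}{W(z)}$ for all $h\in V$ and $x\in A$.*

*(c) For each integer $i\ge0$, a $2^{-i}$-separated subset of a cell has at most $2^{s(i+2)}$ points.*

*(d) For every cell $Q$, every $r\ge2s$ and every random vector $\xi\in\mathbb R^Z$,*
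$$\Big\|\max_{x\in Q}|\langle c(x),\xi\rangle|\Big\|_{L^r}\le10\max_{z}\|\xi_z\|_{L^r}.$$

The proof is in Appendix A. The first algorithm needs only parts (a) and (b), with $W\equiv1$.

Both algorithms take a target accuracy $\bar\Delta$. Put $\Delta_j=2^{-j}$, and let $L$ be the largest integer with $\Delta_L\ge\bar\Delta$. If $\bar\Delta>1$, the algorithms play arbitrarily, since the bounds below then follow from $R_T\le2T$. Play always stops at round $T$.

**Algorithm 1: Norming Set Elimination (NSE).** Set $\bar\Delta=\max\{(D\ln(2D/\delta)/T)^{1/q},10\varepsilon\}$ and $A_0=\mathcal X$. For $j=0,\dots,L$:

1. Apply Lemma 1 to $A_j$ with $W\equiv1$. Put $u_j=L-j+1+\lceil\log_2(K/\delta)\rceil$.
2. At each node $z$, play $2u_j+1$ batches of $\lceil(128/\Delta_j)^q\rceil$ rounds. Let $\hat y(z)$ be the median of their truncated means.
3. Set $\hat f_j(x)=\sum_zc_z(x)\hat y(z)$ and $A_{j+1}=\{x\in A_j:\hat f_j(x)\ge\max_{A_j}\hat f_j-2\Delta_j\}$.

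Then play any point of $A_{L+1}$.

**Theorem 1 (Regret bound for NSE).** *Assume (1) and (P), and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$R_T\le C\Big(v^{\frac1{1+\alpha}}\big(D\ln(2D/\delta)\big)^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}+\varepsilon T\Big).$$

The proof is in Appendix B.

***Remark 1.*** The exponent of $D$ relies on the polynomial structure. A general linear class of dimension $D$ can force regret $\Omega(\sqrt D\,T^{1/(1+\alpha)})$ for every $\alpha$ (Appendix C.3).

## 4 Regret lower bound

Define
$$\Psi_{\rm SE}(T)=v^{\frac1{1+\alpha}}T^{\frac1{1+\alpha}}\Big(\frac{\ln T}{\ln\ln T}\Big)^{\frac{d\alpha}{1+\alpha}},\qquad \Psi_{\text{Matérn}}(T)=\big(v^{\nu}B^{d\alpha}T^{\nu+d\alpha}\big)^{\frac1{\nu(1+\alpha)+d\alpha}}.$$

**Theorem 2 (Lower bound on expected regret).** *Let $\mathcal X=[0,1]^d$, let $k$ be the SE or Matérn kernel, and let $T\ge T_0(d,\alpha,k,B,v)$. For every algorithm there are a function with $\|f\|_{\mathcal H_k}\le B$ and payoffs satisfying (1) for which $\mathbb E[R_T]\ge c\,\Psi_k(T)$.*

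The Matérn case and the two-point payoff distribution come from [7]. For the SE kernel we replace translated bumps by a polynomial partition of unity. As in [7], the noise in these instances depends on the query. Appendix C proves both cases.

***Remark 2.*** Theorem 2 of [7] states an SE lower bound with the larger factor $(\ln T)^{d\alpha/(1+\alpha)}$, which Theorem 4 below rules out. The discrepancy arises in Appendix C.1 of [7]. The bumps there have width of order $(\ln(B/\Delta))^{-1/2}$, so their number is of order $(\ln(B/\Delta))^{d/2}$, but it is counted with exponent $d$. With this corrected, that argument gives the factor $(\ln T)^{d\alpha/(2+2\alpha)}$.

## 5 An algorithm with the exact minimax rate

The factor $\ln D$ in Theorem 1 comes from requiring accuracy at every node. To remove it, we must tolerate a small fraction of inaccurate cells. This creates two difficulties.

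First, the nodes of later phases could concentrate in those cells. We prevent this by keeping the whole domain and changing a weight on it by a factor of at most two per phase. Lemma 1(c) then limits how many later nodes one cell can contain.

Second, $\max\hat f_j$ is no longer a reliable threshold. We obtain a threshold instead by running a finite-armed algorithm on one candidate per cell.

**The subroutine MOSS$(S,m)$:** This is a batched variant of [1, 20] for a set $S$ of arms and $m\ge|S|$ rounds. Put $\eta=(|S|/m)^{1/q}$ and $a_i=2^{-i/q}$. Each arm is played in batches of sizes $2^i$, $i=0,1,\dots$. Its index is initially infinite. After its batch $i$, its index is the truncated mean of that batch plus $2a_i\ln_+(a_i/\eta)$. The next batch always goes to an arm of largest index. After $m$ rounds, the *output* is the truncated mean of all $m$ payoffs.

**Lemma 2 (Finitely many arms).** *There is $C_1=C_1(\alpha)\ge1$ such that, given any past, the plays and the output $\hat y$ of MOSS$(S,m)$ satisfy*
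$$\mathbb E\Big[\max_Sf-\frac1m\sum_tf(x_t)\Big]\le C_1\eta,\qquad \mathbb E\big|\hat y-\max_Sf\big|\le C_1\eta .$$

**Algorithm 2: Weighted Norming Set Elimination (W-NSE).** Set
$$\bar\Delta=\max\{(D/T)^{1/q},10\varepsilon\},\qquad r_j=2s(L-j+1),\qquad m_j=\lceil(K+1)(8C_1/\Delta_j)^q\rceil .$$
Start with $A_0=\mathcal X$, $W_0\equiv1$ and any $b_{-1}\in\mathcal X$. For $j=0,\dots,L$:

1. Apply Lemma 1 to the whole set $\mathcal X$ with weight $W_j$, obtaining $Z_j$, $\mathcal Q_j$ and $c(\cdot)$.
2. Play each $z\in Z_j$ for $\lceil(40r_j/W_j(z))^q\rceil$ rounds, and let $\hat y(z)$ be the truncated mean. Set $\hat f_j(x)=W_j(x)\sum_zc_z(x)\hat y(z)/W_j(z)$.
3. Let $S_j$ consist of $b_{j-1}$ and, for each $Q\in\mathcal Q_j$ meeting $A_j$, one maximizer of $\hat f_j$ on $Q\cap A_j$.
4. Run MOSS$(S_j,m_j)$ afresh $2r_j+1$ times. Let $\theta_j$ be the median output.
5. Run it once more. Let $b_j$ be the arm played in a uniformly random round of this run.
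6. Set $A_{j+1}=\{x\in A_j:\hat f_j(x)\ge\theta_j-2\Delta_j\}$. Set $W_{j+1}=\Delta_{j+1}$ on $A_{j+1}$ and $W_{j+1}=W_j$ elsewhere.

Then play $b_L$.

**Theorem 3 (Regret bound for W-NSE).** *Under (1) and (P),*
$$\mathbb E[R_T]\le C\Big(v^{\frac1{1+\alpha}}D^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}+\varepsilon T\Big),$$
*where $C$ depends only on $d$ and $\alpha$.*

For the SE kernel we use one piece and degree of order $\ln T/\ln\ln T$. For the Matérn kernel we use many pieces and degree $\lfloor\nu\rfloor$. This gives the main result.

**Theorem 4 (Minimax regret for the SE and Matérn kernels).** *Let $k$ be the SE kernel or a Matérn kernel with any $\nu>0$. Let $\alpha\in(0,1]$ and $T\ge T_0(d,\alpha,k,B,v)$. On any compact $\mathcal X\subseteq[0,1]^d$, W-NSE run on a suitable finite subset satisfies*
$$\mathbb E[R_T]\le C\,\Psi_k(T)$$
*for all $\|f\|_{\mathcal H_k}\le B$ and all payoffs obeying (1). Hence the minimax expected regret on $[0,1]^d$ is $\Theta(\Psi_k(T))$.*

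Appendix D proves Lemma 2 and both theorems.

***Remark 3.*** Gaussian noise of variance $\sigma^2$ satisfies (1) with $\alpha=1$ and $v=B^2+\sigma^2$. For fixed $B$ and $\sigma$, Theorem 4 therefore matches the Gaussian lower bounds $\Omega(T^{(\nu+d)/(2\nu+d)})$ of [18] and $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$ of [16].

***Remark 4.*** Theorem 3 applies to other kernels as well. For the rational quadratic kernel it gives $O(T^{1/p}(\ln T)^{d/q})$ (Appendix D.3). Under Gaussian noise this matches the lower bound $\Omega(\sqrt{T(\ln T)^d})$ of [16].

## 6 Conclusion

We have found the order in $T$ of the minimax expected regret for both standard kernels and every $\alpha\in(0,1]$. The constants grow quickly with $d$, and we make no claim about practical performance. The high-probability bound retains a factor $(\ln(2D/\delta))^{1/q}$. A sharp description for arbitrary kernels remains open. By Remark 1, dimension alone cannot provide one when $\alpha<1$.

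# Appendix

## A Preliminaries

### A.1 Truncated means and medians

The first lemma is a standard exponential moment calculation in the style of [4, 6].

**Lemma 3 (Truncated mean).** *Let $v=1$. Consider $n$ consecutive rounds that start at a stopping time, with $n$ known at the start. Let $\hat y$ be their truncated mean and $\zeta=n^{1/q}\big(\hat y-\frac1n\sum_tf(x_t)\big)$. Given the past, $\mathbb Ee^{|\zeta|}\le2e$. Consequently,*
$$\mathbb E(|\zeta|-u)_+\le2e^{-u}\quad(u\ge0),\qquad \|\zeta\|_{L^r}\le r\quad(r=4,5,\dots).$$

**Proof.** Every real $a$ satisfies $\exp(a\mathbf 1\{|a|\le1\})\le1+a+|a|^p$. Put $a_t=n^{-1/p}y_t$ and $X_t=a_t\mathbf 1\{|a_t|\le1\}-n^{-1/p}f(x_t)$. Applying the inequality to $\pm a_t$ and using (1) gives $\mathbb E[e^{\pm X_t}\mid\mathcal F_{t-1}]\le e^{1/n}$. Since $\zeta=\sum_tX_t$, we get $\mathbb Ee^{\pm\zeta}\le e$. The consequences follow from $a_+\le e^{a-1}$ and $\mathbb E|\zeta|^r\le2e\,r!\le r^r$. ∎

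**Lemma 4 (Median).** *Suppose each of $2u+1$ successive estimates misses a fixed interval with conditional probability at most $1/8$. Then their median misses it with probability at most $2^{-u}$.*

**Proof.** Some $u+1$ of the estimates must miss. This has probability at most $2^{2u+1}8^{-u-1}$. ∎

### A.2 Weighted polynomials on arbitrary sets

Let $\mathcal P_n$ be the polynomials of total degree at most $n$, and let $\phi_n(x)$ be the vector of their monomials. Put $\Lambda=2^{(d+1)/2}$.

In Lemmas 5 and 6, $S\subset[0,1]^d$ is a finite set on which no nonzero element of $\mathcal P_{2N}$ vanishes identically, and $W$ is a positive weight on $S$. For a probability vector $\mu$ on $S$, write
$$G_n(\mu)=\sum_x\mu(x)\phi_n(x)\phi_n(x)^\top,\qquad H(\mu)=\sum_x\frac{\mu(x)}{W(x)^2}\phi_{2N}(x)\phi_{2N}(x)^\top .$$
The next proof applies the first-order argument of Kiefer and Wolfowitz [12] to a difference of log-determinants.

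**Lemma 5 (A design for two degrees).** *There is a $\mu$, supported on at most $2(4N+1)^d$ points, for which $G_N$ and $H$ are positive definite and the functions*
$$a(x)=\phi_N(x)^\top G_N^{-1}\phi_N(x),\qquad b(x)=W(x)^{-2}\phi_{2N}(x)^\top H^{-1}\phi_{2N}(x)$$
*satisfy $b\le\Lambda^2a$ on $S$.*

**Proof.** Let $n_1=\dim\mathcal P_N$ and $n_2=\dim\mathcal P_{2N}$, so that $n_2\le2^dn_1$. Let $\mathcal M$ be the set of $\mu$ with $H\succ0$, or equivalently $G_{2N}\succ0$. It contains the uniform distribution. We first show that on $\mathcal M$,
$$\frac{\ln\det G_{2N}}{n_2}\le\frac{\ln\det G_N}{n_1}.\tag{2}$$

Order the monomials by degree, and lexicographically within each degree. Let $\kappa_\beta$ be the squared $L^2(\mu)$ distance from $x^\beta$ to the span of the earlier monomials. Gram–Schmidt gives $\det G_n=\prod_{|\beta|\le n}\kappa_\beta$ for $n\le 2N$. Multiplication by $x_i$ preserves the order of monomials and does not increase $L^2(\mu)$ norms. Hence $\kappa_{\beta+e_i}\le\kappa_\beta$, and for $j<2N$,
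$$(j+1)\sum_{|\gamma|=j+1}\ln\kappa_\gamma=\sum_{|\beta|=j}\sum_{i=1}^d(\beta_i+1)\ln\kappa_{\beta+e_i}\le(j+d)\sum_{|\beta|=j}\ln\kappa_\beta .$$
There are $(j+d)/(j+1)$ times as many monomials of degree $j+1$ as of degree $j$. So the average of $\ln\kappa_\beta$ over $|\beta|=j$ is nonincreasing in $j$. This proves (2).

Now consider the continuous function on $\mathcal M$
$$F(\mu)=\Big(1+\frac1{n_1}\Big)\frac{\ln\det H}{n_2}-\frac{\ln\det G_N}{n_1}.$$
From $H\preceq(\min W)^{-2}G_{2N}$ and (2),
$$F(\mu)\le-2\ln\min W+\frac{\ln\det H}{n_1n_2}.$$
Thus $\det H$ is bounded away from zero on each superlevel set of $F$. These sets are therefore compact, and $F$ has a maximizer $\mu\in\mathcal M$.

For each $x\in S$, the right derivative of $F((1-t)\mu+t\delta_x)$ at $t=0$ is nonpositive:
$$\Big(1+\frac1{n_1}\Big)\Big(\frac{b(x)}{n_2}-1\Big)-\Big(\frac{a(x)}{n_1}-1\Big)\le0 .$$
Hence $b(x)\le(n_2/n_1)(a(x)+1)$. Moreover $a(x)=\max_{0\neq h\in\mathcal P_N}h(x)^2/\int h^2d\mu\ge1$, by taking $h\equiv1$. So $b\le2^{d+1}a$.

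Finally, $G_N$, $H$ and the total mass depend on $\mu$ only through $\sum_x\mu(x)\big(\phi_{2N}(x),\phi_{4N}(x)/W(x)^2\big)$. This vector has at most $2(4N+1)^d$ coordinates. By Carathéodory's theorem for cones, a measure with at most that many atoms in $S$ gives the same vector. ∎

For this $\mu$, define the polynomial maps $U=G_N^{-1/2}\phi_N$ and $Y=H^{-1/2}\phi_{2N}$. Neither vanishes anywhere, because $1$ is one of the monomials. For $x\in S$, put
$$u_x=\frac{U(x)}{\|U(x)\|},\qquad w_x=\frac{Y(x)}{W(x)\|U(x)\|}.$$
Then $\|u_x\|=1$, and $\|w_x\|\le\Lambda$ by Lemma 5.

**Lemma 6 (Comparison with a Euclidean distance).** *Let $h\in\mathcal P_N$ and $\tilde h=h/W$. For all $x,y\in S$,*
$$|\tilde h(x)|\le\Lambda\max_{\operatorname{supp}\mu}|\tilde h|,\tag{3}$$
$$|\tilde h(x)-\tilde h(y)|\le\big(\|u_x-u_y\|+\|w_x-w_y\|\big)\max_S|\tilde h|.\tag{4}$$

**Proof.** The coordinates of $hU$ lie in $\mathcal P_{2N}$, so $hU=PY$ for some matrix $P$. We have $\int YY^\top W^{-2}d\mu=I$ and $\int UU^\top d\mu=I$. Therefore
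$$PP^\top=\int\tilde h^2\,UU^\top d\mu\preceq\Big(\max_{\operatorname{supp}\mu}\tilde h^2\Big)I .$$
The identity $\tilde h(x)u_x=Pw_x$ now gives (3). It also gives
$$(\tilde h(x)-\tilde h(y))u_x=P(w_x-w_y)+\tilde h(y)(u_y-u_x),$$
which proves (4). ∎

**Lemma 7 (Packing bound).** *There is $C_0=C_0(d)\geq1$ such that, for every finite $A\subseteq\mathcal X$, every weight $W$ and every $\eta\in(0,1]$, an $\eta$-separated subset of $A$ has at most $C_0D\eta^{-(2d+1)}$ points.*

**Proof.** Any finite set can be enlarged to satisfy the nonvanishing hypothesis of Lemmas 5 and 6. By giving the added points large weights, we can make $|h|/W$ arbitrarily small there for finitely many prescribed polynomials $h$. We call this *padding*.

*Step 1: peaking polynomials.* Let $S_0$ be a finite subset of the cube with a weight $W'$. Suppose each $x\in S_0$ has a polynomial $h_x\in\mathcal P_n$ with $h_x(x)=W'(x)$ and $|h_x(y)|<W'(y)/\Lambda$ for all other $y\in S_0$. Pad $S_0$ for degree $2n$ so that these strict inequalities persist. Then (3), with $n$ in place of $N$, forces every $x\in S_0$ into the support of the design. Hence
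$$|S_0|\le2(4n+1)^d.\tag{5}$$

*Step 2: covering the directions.* It suffices to bound the part $S$ of the separated set that lies in one of the $M$ pieces. For each pair in $S$, choose a polynomial witnessing its separation. Pad $S$ so that all these witnesses still satisfy $|h|\le W$. By (4),
$$\|u_x-u_y\|+\|w_x-w_y\|>\eta\qquad\text{for distinct }x,y\in S.\tag{6}$$

Put $t=\eta/(2\Lambda+3)$, $\bar w_x=w_x/\|w_x\|$ and $\chi(x,y)=\langle u_x,u_y\rangle\langle\bar w_x,\bar w_y\rangle$. Let $S_0\subseteq S$ be maximal subject to $|\chi(x,y)|\le1-t^2/2$ for distinct points. Choose a positive integer $m\le C/t^2$ with $(1-t^2/2)^m<1/\Lambda$.

For fixed $x$, the function $y\mapsto\chi(x,y)^m$ is a polynomial of degree at most $3Nm$ divided by $W'(y)=(\|U(y)\|\|Y(y)\|)^m$. It equals $1$ at $y=x$, and $W'$ does not depend on $x$. So (5) gives $|S_0|\le C(N+1)^dt^{-2d}$.

*Step 3: counting.* By maximality, each $y\in S$ has an $x\in S_0$ with $|\chi(x,y)|>1-t^2/2$. Both factors of $\chi(x,y)$ then exceed $1-t^2/2$ in absolute value. So there are signs $\sigma,\sigma'$ with $\|u_y-\sigma u_x\|\le t$ and $\|\bar w_y-\sigma'\bar w_x\|\le t$.

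Label $y$ by $(x,\sigma,\sigma',\lfloor\|w_y\|/t\rfloor)$. For two points with the same label, the left side of (6) is at most $2t+2\Lambda t+t=\eta$. The labels are therefore distinct, and
$$|S|\le4(\Lambda/t+1)|S_0|\le C_0(N+1)^d\eta^{-(2d+1)}.\qquad∎$$

***Remark 5.*** Lemma 7 implies that every compact $E\subset\mathbb R^d$ has a subset $Z$ with $|Z|\le C(N+1)^d$ and $\max_E|h|\le2\max_Z|h|$ for all $h\in\mathcal P_N$. To see this, rescale $E$ into the cube and take a maximal $\frac12$-separated set for the distance defined by the supremum norm on $E$.

### A.3 Proof of Lemma 1

Write $\rho=\rho_W$ and $\tilde h=h/W$, and take $K=\lceil2^sC_0D\rceil$. The construction is a chaining argument.

**Nodes.** Choose $J\ge1$ such that every positive distance in $A$ exceeds $2^{-J}$. For $1\le j\le J$, let $Z^j$ be a maximal $2^{-j}$-separated set. Every point lies within $2^{-j}$ of $Z^j$, and Lemma 7 gives $|Z^j|\le C_0D2^{(s-1)j}$. Put $Z=Z^1$.

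For $x\in A$, let $x^J$ be a nearest point of $Z^J$, so that $\rho(x,x^J)=0$. Recursively, let $x^j$ be a nearest point of $Z^j$ to $x^{j+1}$, with a fixed rule for ties. Then $x^{j+1}$ determines $x^j$, and $\rho(x,x^j)\le2^{1-j}$.

**Coefficients.** For $h\in V$ we have $\|h\|_W\le\max_Z|\tilde h|+\frac12\|h\|_W$, so $\|h\|_W\le2\max_Z|\tilde h|$. By the Hahn–Banach theorem, any linear functional bounded by $a\|h\|_W$ can be written as $\sum_zc_z\tilde h(z)$ with $\|c\|_1\le2a$.

For $j\ge2$, apply this to $h\mapsto\tilde h(x^j)-\tilde h(x^{j-1})$. We obtain a vector $c^{j}(x^j)$ that depends only on $j$ and $x^j$, with $\|c^{j}(x^j)\|_1\le2^{2-j}$. Let $c^{1}(x^1)$ be the coordinate vector of $x^1$. Then $c(x)=\sum_{j\le J}c^{j}(x^j)$ satisfies (b).

**Cells.** List $A$ in lexicographic order of $(x^1,\dots,x^J)$. Points sharing $x^j$ are consecutive in this list. Let $n_j(x)$ count the changes of the $j$-th entry from the start of the list up to $x$. Each $n_j$ is nondecreasing along the list and is smaller than $|Z^j|$. Hence
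$$t(x):=\sum_{j\le J}2^{-sj}n_j(x)<C_0D .$$
Let the cells be the level sets of $\lfloor t(x)\rfloor$. This gives (a). Within a cell, $n_j$ varies by less than $2^{sj}$, so $x^j$ takes at most $2^{sj}$ values there.

For (c), take $j=\min\{i+2,J\}$. Two points sharing $x^j$ are within distance $2^{-i}$, so a $2^{-i}$-separated subset of a cell has at most $2^{sj}$ points.

For (d), the maximum of $n$ nonnegative variables has $L^r$ norm at most $n^{1/r}$ times their largest $L^r$ norm. Since $s/r\le1/2$,
$$\Big\|\max_{x\in Q}|\langle c(x),\xi\rangle|\Big\|_{L^r}\le\sum_{j\ge1}2^{sj/r}2^{2-j}\max_z\|\xi_z\|_{L^r}\le10\max_z\|\xi_z\|_{L^r}.\qquad∎$$

## B Analysis of NSE

Here and in Appendix D, we let all phases run to completion and then charge $T$ further rounds to the final point. Since $g\ge0$, this can only increase the regret.

By Lemma 3, a batch in phase $j$ has expected absolute error at most $\Delta_j/64$. Its error therefore exceeds $\Delta_j/8$ with probability at most $1/8$. By Lemma 4, outside an event of probability $\sum_jK2^{-u_j}\le\delta$, every node of every phase $j$ satisfies $|\hat y(z)-f(z)|\le\Delta_j/8$.

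Assume this holds. Applying Lemma 1(b) to the approximant in (P) gives
$$|\hat f_j-f|\le4\cdot\frac{\Delta_j}8+5\varepsilon\le\Delta_j\quad\text{on }A_j .$$
By induction, $x^\star$ is never eliminated and $g\le4\Delta_j$ on $A_{j+1}$. Thus $g\le8\Delta_j$ on $A_j$ for all $j$, and
$$R_T\le C\sum_{j\le L}Ku_j\Delta_j^{1-q}+4T\Delta_L\le CD\ln(2D/\delta)\Delta_L^{1-q}+4T\Delta_L .$$
Since $\bar\Delta\le\Delta_L<2\bar\Delta$, the right side is at most $CT\bar\Delta$. Undoing the normalization proves Theorem 1. ∎

## C Regret lower bound: proof of Theorem 2

### C.1 Reduction to a family of bumps

**Lemma 8.** *Let $c_0\in(0,1]$, $4/c_0\le m\le T$ and $\Delta=v^{1/p}(m/(4T))^{1/q}$. Suppose $f_1,\dots,f_m\ge0$ satisfy $\sum_if_i\le\Delta$ pointwise and $\max f_i\ge c_0\Delta$. Then there are payoffs obeying (1) under which every algorithm has $\mathbb E[R_T]\ge c_0T\Delta/8$ for some $f_i$.*

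**Proof.** Put $\bar y=(v/\Delta)^{1/\alpha}$, so that $\Delta/\bar y=m/(4T)$. Under $f_i$, the payoff at $x$ is $\bar y$ with probability $f_i(x)/\bar y$, and zero otherwise. Its mean is $f_i(x)$ and its $p$-th moment is $\bar y^\alpha f_i(x)\le v$.

Fix the internal randomness of the algorithm. Let $x_1^0,\dots,x_T^0$ be its queries when all payoffs are zero. At least half of the indices $i$ satisfy $\sum_tf_i(x_t^0)\le2T\Delta/m$. For such an $i$, all payoffs are zero with probability at least $1-2T\Delta/(m\bar y)=1/2$. On that event,
$$R_T\ge c_0T\Delta-2T\Delta/m\ge c_0T\Delta/2 .$$
Averaging over $i$ and the internal randomness completes the proof. ∎

### C.2 Application to the two kernels

**SE kernel.** Let $t_1,\dots,t_n$ be the zeros of the Chebyshev polynomial $T_n(t)=2^{n-1}\prod_i(t-t_i)$. The classical Hermite–Fejér polynomials
$$\varphi_i(t)=(1-tt_i)\Big(\frac{T_n(t)}{n(t-t_i)}\Big)^2$$
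have degree less than $2n$. They are nonnegative on $[-1,1]$, sum to $1$, and satisfy $\varphi_i(t_i)=1$. For $\mathbf i\in\{1,\dots,n\}^d$, put
$$f_{\mathbf i}(x)=\Delta\,e^{-\|x\|^2/(2l^2)}\prod_{j=1}^d\varphi_{i_j}(2x_j-1).$$
These $m=n^d$ functions satisfy the pointwise conditions of Lemma 8 with $c_0=e^{-d/(2l^2)}$.

To bound their norms, write $k(x,y)=\sum_\beta\psi_\beta(x)\psi_\beta(y)$, where $\psi_\beta(x)=e^{-\|x\|^2/(2l^2)}x^\beta/(l^{|\beta|}\sqrt{\beta!})$. This expansion gives $\|\psi_\beta\|_{\mathcal H_k}\le1$. After substituting $t=2x_j-1$, each factor $t-t_i$ or $1-tt_i$ has coefficients of total absolute value at most $4$. So the coefficients of $\varphi_i(2x_j-1)$ have total absolute value at most $64^n$, and
$$\|f_{\mathbf i}\|_{\mathcal H_k}\le\Delta\,64^{dn}\max(1,l)^{2dn}((2n)!)^{d/2}\le\Delta(Cn)^{dn}.$$

Take $n=\lfloor\ln T/(2dq\ln\ln T)\rfloor$. For large $T$ we have $4/c_0\le m\le T$, and the norm is at most $\Delta T^{1/(2q)}\le B$. Lemma 8 gives the bound $c\,\Psi_{\rm SE}(T)$.

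**Matérn kernel.** Fix a smooth $\psi\ge0$ supported in $(0,1)^d$ with maximum $1$. For $\mathbf i\in\{0,\dots,n-1\}^d$, put $f_{\mathbf i}(x)=\Delta\psi(nx-\mathbf i)$. The supports are disjoint, so we may take $m=n^d$ and $c_0=1$. The Fourier expression for the norm gives
$$\|f_{\mathbf i}\|_{\mathcal H_k}^2\le C\Delta^2n^{-2d}\int|\hat\psi(\omega/n)|^2(1+\|\omega\|^2)^{\nu+d/2}d\omega\le C\Delta^2n^{2\nu}.$$
Define $n_T=(Bv^{-1/p}T^{1/q})^{1/(\nu+d/q)}$. Then
$$v^{1/p}n_T^{d/q}T^{1/p}=BTn_T^{-\nu}=\Psi_{\text{Matérn}}(T).\tag{7}$$
Take $n=\lfloor cn_T\rfloor$ with $c$ small enough that the norms are at most $B$. For large $T$ we have $4\le m\le T$. Lemma 8 and (7) complete the proof of Theorem 2. ∎

### C.3 The example in Remark 1

Let $v=1$ and $D\ge64$. On $\{-1,1\}^D$, take $f_\theta(x)=\Delta\langle\theta,x\rangle/D$, where $\theta$ is a uniformly random sign vector. Here $\Delta=c\sqrt D\,T^{-1/q}$, and $T$ is large enough that $\Delta\le1$. The payoff is $\operatorname{sgn}(f_\theta(x))|f_\theta(x)|^{1-q}$ with probability $|f_\theta(x)|^q$, and zero otherwise. This satisfies (1).

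The queries $x_t^0$ made under zero payoffs are independent of $\theta$. By Khintchine's inequality, some payoff is nonzero with probability at most $CT\Delta^qD^{-q/2}$, which is at most $1/4$ for small $c$. By Markov's inequality, $\sum_tf_\theta(x_t^0)>T\Delta/2$ has probability at most $2/\sqrt D\le1/4$. The expected regret is therefore at least $T\Delta/4$.

## D Analysis of W-NSE

### D.1 Proof of Lemma 2

We follow the usual analysis of MOSS [1]. For the analysis, let the subroutine continue beyond round $m$. Let $a_i\zeta_{x,i}$ be the estimation error of batch $i$ of arm $x$, with $\zeta_{x,i}=0$ if that batch is never started. The bounds of Lemma 3 hold for each $\zeta_{x,i}$.

Put $\lambda_i=2\ln_+(a_i/\eta)$, and let $x^\circ$ be a best arm in $S$. Its index never falls below $f(x^\circ)-G$, where $G=\sum_ia_i(|\zeta_{x^\circ,i}|-\lambda_i)_+$. By Lemma 3,
$$\mathbb EG\le2\sum_ia_i\min\{1,\eta^2/a_i^2\}\le C\eta .$$

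If batch $i+1$ of arm $x$ is started, then $f(x^\circ)-f(x)\le G+a_i(\lambda_i+|\zeta_{x,i}|)$. That batch has $2a_i^{-q}$ rounds. So the regret against $x^\circ$ over the first $m$ rounds is at most
$$2|S|+m(G+\eta)+\sum_{x\in S}\sum_{i\ge0}2a_i^{-q}\big(a_i(\lambda_i+|\zeta_{x,i}|)-\eta\big)_+ .$$
A summand has mean at most $2a_i^{1-q}(\lambda_i+2)$ if $a_i\ge\eta$, and at most $4a_i^{1-q}e^{-\eta/a_i}$ if $a_i<\eta$. Since $(a_i)$ is geometric and $q>1$, these bounds sum over $i$ to at most $C\eta^{1-q}$.

Finally, $|S|\le|S|\eta^{1-q}=m\eta$, which proves the first claim. The second follows because Lemma 3 gives $\mathbb E|\hat y-\frac1m\sum_tf(x_t)|\le2m^{-1/q}\le2\eta$. ∎

### D.2 Proof of Theorem 3

By construction, $W_j(x)=\Delta_n$, where $n\le j$ is the largest index with $x\in A_n$. In particular, $W_j\ge\Delta_j$, with equality on $A_j$, and $W_j$ is nonincreasing in $j$. Put $\delta_j=2^{-r_j}$. Then
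$$\delta_i\le2^{-2s(j-i+1)}\qquad(0\le i\le j\le L).\tag{8}$$

#### D.2.1 Accuracy within a phase

Call $Q\in\mathcal Q_j$ *good* if $|\hat f_j-f|\le W_j$ throughout $Q$, and *bad* otherwise. Condition on the history before phase $j$. This fixes the nodes, cells and coefficients of that phase.

Put $\xi_z=(\hat y(z)-f(z))/W_j(z)$. Lemma 3 gives $\|\xi_z\|_{L^{r_j}}\le1/40$. By Lemma 1(b) and (P),
$$\frac{|\hat f_j(x)-f(x)|}{W_j(x)}\le|\langle c(x),\xi\rangle|+\frac{5\varepsilon}{\Delta_j}\le|\langle c(x),\xi\rangle|+\frac12 .$$
Lemma 1(d) and Markov's inequality now show that each cell is bad with probability at most $\delta_j$.

Since $|S_j|\le K+1$, both bounds of Lemma 2 are at most $\Delta_j/8$. By Markov's inequality and Lemma 4, the event $|\theta_j-\max_{S_j}f|>\Delta_j$ has probability at most $\delta_j$.

Let $F_j$ be the event that this happens or that the cell of $x^\star$ is bad. Then
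$$\mathbb P(F_j\mid\text{history before phase }j)\le2\delta_j.\tag{9}$$

Let $\tau$ be the first $j$ for which $F_j$ occurs, with $\tau=\infty$ if there is none. Put $\Gamma_j=\min_{S_j}g$. We claim that every phase $j<\tau$ satisfies
$$x^\star\in A_{j+1},\qquad\Gamma_j\le2\Delta_j,\qquad g\le6\Delta_j\ \text{ on }A_{j+1}\cap Q\text{ for every good }Q\in\mathcal Q_j.\tag{10}$$

By induction, $x^\star\in A_j$. Its cell is good, so the candidate from that cell has gap at most $2\Delta_j$. Therefore
$$f(x^\star)-3\Delta_j\le\theta_j\le f(x^\star)+\Delta_j .$$
It follows that $\hat f_j(x^\star)\ge f(x^\star)-\Delta_j\ge\theta_j-2\Delta_j$, so $x^\star$ survives. Any survivor $x$ in a good cell has $f(x)\ge\theta_j-3\Delta_j\ge f(x^\star)-6\Delta_j$. This proves (10).

#### D.2.2 Quality of the best candidate

Put $e_j=g(b_j)-\Gamma_j\ge0$ and $e_{-1}=0$. By Lemma 2, the conditional mean of $e_j$, given everything before step 5 of phase $j$, is at most $\Delta_j$. Since $b_j\in S_{j+1}$, we also have $\Gamma_{j+1}\le\Gamma_j+e_j$.

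On $\{\tau=i\}$ with $1\le i\le j$, iterate this inequality starting from $\Gamma_{i-1}\le4\Delta_i$. On $\{\tau=0\}$, use $\Gamma_j\le2$. Together with (10), this gives
$$\Gamma_j\le2\Delta_j+\sum_{i=0}^j\mathbf 1_{F_i}\Big(4\Delta_i+\sum_{n=i-1}^{j-1}e_n\Big).$$

For every $n\ge i-1$ we have $\mathbb E[\mathbf 1_{F_i}e_n]\le2\delta_i\Delta_n$. For $n=i-1$, this follows by conditioning on the history before phase $i$ and using (9). For $n\ge i$, it holds because $F_i$ is determined before step 5 of phase $n$. Hence, by (8),
$$\mathbb E\Gamma_j\le2\Delta_j+16\sum_{i\le j}\delta_i\Delta_i\le C\Delta_j,\qquad\mathbb E\,g(b_L)\le C\Delta_L.\tag{11}$$

#### D.2.3 Quality of the nodes

We show that every phase $j$ satisfies
$$\mathbb E\sum_{z\in Z_j}\frac{g(z)}{W_j(z)}\le CK.\tag{12}$$

The set $Z_j$ depends on earlier noise. We handle this dependence with a deterministic count: for $i<j$ and $Q\in\mathcal Q_i$,
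$$|Z_j\cap A_i\cap Q|\le(j-i+1)\,2^{s(j-i+3)}.\tag{13}$$

To prove (13), group these points by their value of $W_j$, which is one of $\Delta_i,\dots,\Delta_j$. Let $x,y$ be distinct points of one group. They have the same weight $\Delta_i$ under $W_i$, and the same weight, at least $\Delta_j$, under $W_j$. Also $\|h\|_{W_i}\le\|h\|_{W_j}$ for all $h$. Therefore
$$\tfrac12<\rho_{W_j}(x,y)\le2^{j-i}\rho_{W_i}(x,y).$$
Each group is thus $2^{-(j-i+1)}$-separated under $\rho_{W_i}$, and Lemma 1(c) gives (13).

Now take $z\in Z_j$ with $W_j(z)=\Delta_n$, so that $z\in A_n$. Let $i$ be the first phase before $n$ in which $F_i$ occurs or the cell of $z$ is bad. If there is no such phase, put $i=n$. Then $z\in A_i$ and $g(z)\le12\Delta_i$. This is trivial for $i=0$, and otherwise follows from (10) for phase $i-1$. Consequently,
$$\sum_{z\in Z_j}\frac{g(z)}{W_j(z)}\le12K+12\sum_{i<j}2^{j-i}\Big(K\mathbf 1_{F_i}+\sum_{Q\in\mathcal Q_i\text{ bad}}|Z_j\cap A_i\cap Q|\Big).$$

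The expected number of bad cells in phase $i$ is at most $K\delta_i$. By (8), (9) and (13), the expectation of the right side is at most
$$12K+12K\sum_{u\ge1}2^u\,2^{-2s(u+1)}\big(2+(u+1)2^{s(u+3)}\big).$$
The series converges because $s>1$. This proves (12).

#### D.2.4 Summing the regret

Since $W_j\ge\Delta_j$, the regret in step 2 of phase $j$ is at most
$$2(40r_j)^q\sum_{z\in Z_j}\frac{g(z)}{W_j(z)^q}\le2(40r_j)^q\Delta_j^{1-q}\sum_{z\in Z_j}\frac{g(z)}{W_j(z)} .$$
By (12), its expectation is at most $CKr_j^q\Delta_j^{1-q}$. By Lemma 2 and (11), steps 4 and 5 have expected regret at most
$$(2r_j+2)\,m_j\,(\mathbb E\Gamma_j+\Delta_j)\le CKr_j\Delta_j^{1-q}.$$
By (11), playing $b_L$ costs at most $CT\Delta_L$ in expectation. Therefore
$$\mathbb E[R_T]\le CD\Delta_L^{1-q}\sum_{u\ge0}(u+1)^q2^{-u(q-1)}+CT\Delta_L\le CT\bar\Delta ,$$
where we used $D/T\le\Delta_L^q$ and $\Delta_L<2\bar\Delta$. Undoing the normalization proves Theorem 3. ∎

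### D.3 Proof of Theorem 4

The map $x\mapsto e^{\mathrm i\omega^\top x}$ is a feature map for $k$. So every $f$ with $\|f\|_{\mathcal H_k}\le B$ can be written as $f(x)=\mathbb E[\psi(\omega)e^{\mathrm i\omega^\top x}]$ with $\mathbb E|\psi|^2\le B^2$.

Split $[0,1]^d$ into $M=n^d$ equal cubes, and fix $R\in(0,\infty]$. Discard the frequencies with $\|\omega\|>R$. On each cube, replace the remaining exponentials by their Taylor polynomials of degree $N$ at its center, and take real parts. By Cauchy–Schwarz, the resulting $h\in V$ satisfies
$$\sup_{\mathcal X}|f-h|\le B\,\mathbb P(\|\omega\|>R)^{1/2}+B\,\frac{(\sqrt d/n)^{N+1}}{(N+1)!}\Big(\mathbb E\big[\|\omega\|^{2N+2}\mathbf 1\{\|\omega\|\le R\}\big]\Big)^{1/2}.\tag{14}$$

We also have $|f(x)-f(y)|\le B\sqrt{2-2k(x,y)}$. So for any $\varepsilon>0$ there is a finite subset of $\mathcal X$, independent of $f$, on which the maximum of $f$ is within $\varepsilon$ of $f(x^\star)$. Running W-NSE on that subset adds at most $\varepsilon T$ to the regret.

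**SE kernel.** Take $n=1$ and $R=\infty$. Gaussian moments satisfy $\mathbb E\|\omega\|^{2m}\le C^mm!$, so (14) is at most $BC^{N+1}/\sqrt{(N+1)!}$. With $N+1=\lceil3\ln T/\ln\ln T\rceil$, this equals $BT^{-3/2+o(1)}$. For large $T$ we may thus take $\varepsilon=B/T$ and $D\le C(\ln T/\ln\ln T)^d$. Theorem 3 gives $\mathbb E[R_T]\le C\,\Psi_{\rm SE}(T)$.

**Matérn kernel.** Take $N=\lfloor\nu\rfloor$ and $R=n=\lceil n_T\rceil$. The spectral density gives $\mathbb P(\|\omega\|>n)\le Cn^{-2\nu}$. Since $N+1>\nu$, the truncated moment in (14) is at most $Cn^{2N+2-2\nu}$. We may thus take $\varepsilon=CBn^{-\nu}$ and $D\le Cn^d$. Theorem 3 and (7) give $\mathbb E[R_T]\le C\,\Psi_{\text{Matérn}}(T)$.

Together with Theorem 2, this proves Theorem 4. ∎

**The kernel in Remark 4.** For $k(x,y)=(1+\|x-y\|^2/(2al^2))^{-a}$, the frequency $\omega$ is an $\mathcal N(0,l^{-2}I)$ vector multiplied by the square root of an independent Gamma variable with shape and rate $a$. Hence $\mathbb E\|\omega\|^{2m}\le C^m(m!)^2$. With $R=\infty$ and a large constant $n$, (14) is at most $B2^{-N-1}$. Taking $N=\lceil\log_2T\rceil$ in Theorem 3 gives the stated bound.
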